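# Time-Optimal Distributional Control of Ensembles of Expanding Circle Maps by Weak Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional control uses one broadcast input to shape the distribution of a heterogeneous population. We determine how long this takes for $N$ uncoupled, noise-free units governed by smooth expanding maps of the circle. The units are sampled independently, their input gains and initial states have a density, the sample is known to the controller, and an affine degeneracy is excluded. As $N\to\infty$ and then the input bound tends to zero, the set of distributions reachable in $\tau\sqrt N$ steps converges to an explicit convex set defined by relative entropy and Lyapunov exponents. If the units start in steady state and share the exponent $\chi$, the minimum time to approximate a pattern with small tolerance is $\sqrt{2NS/\chi}$ to leading order, where $S$ is the value of an entropy minimization problem. For full-state output, this is an entropic optimal transport problem. We also prove a lower bound of the same form for all uncoupled, independently sampled Lipschitz ensembles with compact state space and bounded discrete-time inputs.

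## I. Introduction

Many populations in physics, biology and engineering can be actuated only through a signal that all of their members receive. The aim is often statistical: a prescribed fraction of the population should occupy each part of the state space, and it does not matter which members go where. Two questions then arise: which distributions can be produced, and what does each of them cost?

Ensemble control theory has mainly studied the steering of labeled states, with controllability results for spin systems, for nonlinear ensembles and for finite collections of oscillators [1]–[4]. Population-level objectives have been treated through moments and phase densities [5]–[7]. Li and Zhang [8] formulated the general problem in terms of output measures. They introduced pattern controllability, derived it from ensemble controllability, and proposed to design inputs by tracking an optimal transport (OT) path.

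These works do not determine the minimum time needed to form a pattern. The question is most interesting when the continuum model cannot form the pattern at all, since a large finite population may still be able to. Chaotic units are the basic case. A single chaotic system can be directed to a target in logarithmic time by small perturbations [9], [10]. In a continuum of expanding systems, small perturbations change the distribution only slightly, which is the regime studied in [11].

In this paper, we solve the minimum-time problem for $N$ expanding circle maps driven by one weak scalar input. We assume independent sampling, dispersed input gains and initial states, and a nondegeneracy condition that excludes only affine or unactuated units. The controller knows the sample. Suppose that the unit with parameter $\beta\sim\lambda$ has steady distribution $\rho_\beta$ and Lyapunov exponent $\chi(\beta)$. Theorem 1 shows that, for large $N$ and weak inputs, conditional distributions $\pi_\beta$ can be approximated at time $T=\lfloor\tau\sqrt N\rfloor$ if and only if
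$$\int_{\{\chi\le c\}}H(\pi_\beta\,|\,\rho_\beta)\,d\lambda(\beta)\le \frac{c\,\tau^2}{2}\qquad\text{for every }c>0,\tag{1}$$
where $H$ is relative entropy. In particular, about $\sqrt N$ input values suffice to shape $N$ units. The reason for the scaling is that an input applied $s$ steps before the end is resolved to precision $e^{-\chi s}$, so the whole sequence carries $\chi T^2/2$ nats. The main work is to prove that all of this information can be used.

Relative entropy also appears in stochastic steering and Schrödinger bridges [12], [13], where each particle has its own noise and its own feedback. Here the dynamics are deterministic and the input is shared. Information-theoretic limits for controlling a single chaotic system are given in [14], [15]. Our counting argument follows random coding for empirical coordination [16], and the nested constraints in (1) resemble those of the generalized random energy model [17]. Strengthening a second-moment estimate by concentration is an idea of Frieze [18]. The independence that these methods require must here be derived from the dynamics.

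Section II states the problem and proves a general lower bound. Section III constructs large sets of inputs whose effects are pairwise almost independent. Section IV determines the reachable set and the minimum time, and gives examples.

## II. Distributional Control of Large Finite Ensembles

We first formulate the minimum-time problem for general ensembles, and then introduce the class for which we solve it.

### A. Sampled Ensembles and Their Output Measures

Let $\Omega$, $X$ and $Y$ be compact metric spaces, and let $F$ and $h:\Omega\times X\to Y$ be continuous. Consider
$$x_{t+1,i}=F(x_{t,i},\beta_i,u_t),\qquad u_t\in[-\delta,\delta]^p,\quad i=1,\dots,N,\tag{2}$$
where the pairs $(\beta_i,x_{0,i})\in\Omega\times X$ are independent and identically distributed, and $\beta_i$ has law $\lambda$. Continuous-time ensembles on compact manifolds take this form when the input is held constant between equally spaced sampling times. The empirical state and output measures are
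$$\pi_T^u=\frac1N\sum_{i=1}^N\delta_{(\beta_i,x_{T,i})},\qquad \mu_T^u=h_\#\pi_T^u .$$
The input may depend on the entire sample. We write $W$ for the 1-Wasserstein distance and $H(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$, with $H=\infty$ unless $\mu\ll\nu$.

**Definition 1** (Reachable set and minimum time). The reachable set $\mathcal R_T$ consists of the measures $\pi_T^u$ for all admissible $u$. The minimum time $T^*(\mu,\varepsilon)$ is the least $T$ for which some admissible input gives $W(\mu_T^u,\mu)\le\varepsilon$.

Let $\mathcal O$ be the closure of the set of laws of $h(\beta,x_T)$ over all $T$ and all deterministic admissible inputs. These are the patterns that the continuum ensemble can approximate.

**Proposition 1.** *Suppose that $F$ is Lipschitz in $u$, and Lipschitz in $x$ with constant $e^\ell>1$, uniformly in the other variables. Let $I(\mu)=\min_{\nu\in\mathcal O}H(\mu|\nu)$.*

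1. *If $\mu\in\mathcal O$, then for each $\varepsilon>0$, $T^*(\mu,\varepsilon)$ is bounded by a constant with probability tending to one as $N\to\infty$.*
2. *If $\mu\notin\mathcal O$, then $I(\mu)>0$. For each $\tau<\sqrt{2I(\mu)/(p\ell)}$ and all small $\varepsilon$, we have $\mathbb P(T^*(\mu,\varepsilon)\le\tau\sqrt N)\to0$.*

*Proof.* The first claim is the law of large numbers. For the second, compactness and joint lower semicontinuity of $H$ show that the minimum is attained, so $I(\mu)>0$. They also show that
$$I_\varepsilon=\min\{H(\mu'|\nu):W(\mu',\mu)\le2\varepsilon,\ \nu\in\mathcal O\}$$
tends to $I(\mu)$ as $\varepsilon\to0$. For a deterministic input, the Sanov bound for closed convex sets [19] gives $\mathbb P(W(\mu_T^u,\mu)\le2\varepsilon)\le e^{-NI_\varepsilon}$.

Let $T\le\tau\sqrt N$. Rounding $u_t$ to precision $N^{-1}e^{-\ell(T-t)}$ moves every final state by $O(T/N)$, and there are at most $\exp(p\ell\tau^2N/2+o(N))$ rounded inputs. A union bound over these inputs and over $T$ finishes the proof. ∎

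### B. Ensembles of Expanding Maps

From now on, $X=\mathbb T=\mathbb R/\mathbb Z$, $p=1$, and $\beta=(\alpha,b)\in\Omega=A\times[0,1]$ with $A$ a compact metric space. The parameter $\alpha$ selects the dynamics and $b$ is the input gain:
$$x_{t+1}=F_\alpha(x_t,b\,u_t).\tag{3}$$
Put $f_\alpha=F_\alpha(\cdot,0)$ and $g_\alpha=\partial_wF_\alpha(\cdot,0)$, where $w$ is the second argument. We often omit $\alpha$. The first-order response after $k$ steps to a single input pulse is
$$\Gamma_k(x)=(f^{k-1})'(f(x))\,g(x),\qquad k\ge1 .$$
The following assumptions are in force for the rest of the paper.

- **(A1)** The map $\alpha\mapsto F_\alpha\in C^2(\mathbb T\times[-1,1],\mathbb T)$ is continuous, and $f_\alpha'>1$.
- **(A2)** For almost every $\alpha$, there are $k,x,\hat x$ with $f^k(x)=f^k(\hat x)$ and $\Gamma_k(x)\ne\Gamma_k(\hat x)$.
- **(A3)** Conditionally on $\alpha$, the pair $(b,x_0)$ has a Lebesgue density.

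The law $\lambda_A$ of $\alpha$ is arbitrary and may be a point mass.

**Remark 1.** The condition in (A2) fails only if $g\equiv0$, or if in some $C^1$ coordinate $f$ is affine and $g$ is constant (Appendix B). Example 3 shows that the condition cannot be dropped.

We always take $\delta$ small enough that $\partial_xF_\alpha\ge\Lambda_*>1$ for $|w|\le\delta$. Differences of states are computed after lifting to $\mathbb R$. Constants $C$ do not depend on $N$, $T$ or the inputs.

We use the following classical facts [20, Ch. 2]. Each $f_\alpha$ preserves an ergodic probability measure $\rho_\alpha$ with a positive Lipschitz density, which we denote by the same symbol. The operator $\mathcal L_\alpha$ that pushes densities forward under $f_\alpha$ satisfies
$$\Big\|\mathcal L_\alpha^n\psi-\rho_\alpha\int\psi\Big\|_\infty\le C\vartheta^n\|\psi\|_{\rm Lip},\tag{4}$$
where $C$ and $\vartheta<1$ depend only on the expansion and $C^2$ bounds. Hence $\rho_\alpha=\lim\mathcal L_\alpha^n1$ and the Lyapunov exponent
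$$\chi(\alpha)=\int\log f_\alpha'\,d\rho_\alpha>0$$
are continuous in $\alpha$. By mollification, (4) also gives convergence in $L^1$, uniformly over bounded sets of functions of bounded variation.

Let $D_t=\partial x_t/\partial x_0$ along a controlled trajectory. The next two lemmas are proved in Appendix A.

**Lemma 1** (Loss of memory). *For each $\varphi\in C(\Omega\times\mathbb T)$, both*
$$\mathbb E\Big|\mathbb E[\varphi(\beta,x_T)\mid\beta]-\int\varphi(\beta,\cdot)\,d\rho_\alpha\Big|\quad\text{and}\quad\frac1T\,\mathbb E\max_{t\le T}|\log D_t-\chi t|$$
*tend to zero as $T\to\infty$ and $\delta\to0$ jointly, uniformly over deterministic admissible inputs.*

At late times, therefore, weak inputs leave the continuum ensemble close to its steady measure $\pi^0(d\beta,dx)=\lambda(d\beta)\rho_\alpha(dx)$.

**Lemma 2** (Perturbation of the input). *Apply inputs $u$ and $\tilde u=u+v$ to the same unit from the same state, and let $M\ge\max_{s<T}|v_s|/D_{s+1}$. There is a constant $c_0>0$ such that, whenever $t\le T$ and $TMD_t\le c_0$,*
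$$|\tilde x_t-x_t|+|\log(\tilde D_t/D_t)|\le CTMD_t .$$

## III. Decorrelation of Ensemble Responses

In this section, we show that two inputs send a random unit to almost independent final states unless their difference is too small or cancels itself. We then show that such cancellations can be avoided at negligible cost.

### A. Decorrelation through Gain Dispersion

For an uncontrolled orbit, write $y_t=f^t(y)$ and $\Lambda_t(y)=(f^t)'(y)$. Let $\mathsf m(d\alpha,dy)=\lambda_A(d\alpha)\rho_\alpha(dy)$. By the ergodic theorem,
$$\max_{t\le T}|\log\Lambda_t-\chi t|=o(T)\qquad\mathsf m\text{-almost everywhere}.\tag{5}$$
For $v\in\mathbb R^T$ and $c>0$, define
$$G_v(\alpha,y)=\sum_{t=0}^{T-1}\frac{v_t\,g(y_t)}{\Lambda_{t+1}(y)},\qquad\|v\|_c=\max_t e^{-ct}|v_t| .$$
To first order, the input $v$ has the same effect as displacing the initial state by $bG_v$.

**Definition 2** (Degenerate difference). A nonzero $v$ is $(c,\kappa,\zeta)$-degenerate if
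$$\mathsf m\{\chi\le c,\ |G_v|\le e^{-\kappa T}\|v\|_c\}\ge\zeta .$$

**Lemma 3.** *Let $\kappa,\eta>0$, let $I,\tilde I$ be arcs, and let $\Omega'\subset\Omega$ be a set of positive measure on which $c-\kappa\le\chi\le c$. There is $\zeta>0$ such that the following holds for all large $T$. If $u,\tilde u\in[0,e^{-6\kappa T}]^T$, the difference $v=\tilde u-u$ is not $(c,\kappa,\zeta)$-degenerate, and $\|v\|_c\ge e^{-(c-4\kappa)T}$, then*
$$\Big|\mathbb P(x_T\in I,\ \tilde x_T\in\tilde I\mid\Omega')-\mathbb E[\rho_\alpha(I)\rho_\alpha(\tilde I)\mid\Omega']\Big|\le\eta .$$

*Proof.* We hold $x_T$ fixed and vary the gain. Put $\delta_T=e^{-6\kappa T}$, $M=\max_t|v_t|/\Lambda_{t+1}(y)$ and $A'=\{c-\kappa\le\chi\le c\}$. By (5), on $A'\times\mathbb T$ we have $\Lambda_t\ge e^{ct-2\kappa T}$ for all $t\le T$, outside a set of measure $o(1)$. Hence, outside a subset of $A'\times\mathbb T$ of $\mathsf m$-measure $\zeta+o(1)$,
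$$|G_v|\ge\delta_T^{1/2}M\qquad\text{and}\qquad|G_v|\Lambda_T\ge e^{\kappa T}.\tag{6}$$

*Step 1: A change of variables.* Let $\Phi^{bu}:\mathbb R\to\mathbb R$ be the lifted map $x_0\mapsto x_T$, and put $\Xi^{bu}=(\Phi^{bu})^{-1}\circ f^T$. This is the lift of a circle diffeomorphism. If $x_0=\Xi^{bu}(y)$, then $x_T=y_T$ and
$$|x_t-y_t|\le\Lambda_*^{-1}\big(|x_{t+1}-y_{t+1}|+C\delta_T\big).$$
It follows that, for all $t\le T$,
$$|x_t-y_t|\le C\delta_T,\qquad D_t/\Lambda_t=1+O(T\delta_T),\qquad(\Xi^{bu})'=1+O(T\delta_T).\tag{7}$$

Fix $(\alpha,y)$, and define $x_0(b)$ and $z(b)$ by
$$x_0(b)=\Xi^{bu}(y)=\Xi^{b\tilde u}(z(b)).$$
Then $z(0)=y$, $x_T=f^T(y)$ and $\tilde x_T=f^T(z(b))$.

*Step 2: The derivative of $z$.* We have $\partial_b\Phi^{bu}=D_T\Sigma$, where
$$\Sigma=\sum_{t<T}u_t\,\partial_wF(x_t,bu_t)/D_{t+1}.$$
Define $\tilde\Sigma$ likewise. Differentiating $\Phi^{bu}(x_0(b))=f^T(y)$ gives $x_0'(b)=-\Sigma$. Differentiating $f^T(z(b))=\Phi^{b\tilde u}(x_0(b))$, and using (7) for $\tilde u$, gives
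$$z'(b)=(1+O(T\delta_T))(\tilde\Sigma-\Sigma).$$

By (7), Lemma 2 applies with $2M$. Let $t_1$ be the largest $t\le T$ with $2TMD_t\le c_0$. It exists because $M\le\delta_T$. For $t<t_1$, the $t$-th term of $\tilde\Sigma-\Sigma$ equals
$$\frac{v_t\,\partial_wF(x_t,bu_t)}{D_{t+1}}+\tilde u_t\left(\frac{\partial_wF(\tilde x_t,b\tilde u_t)}{\tilde D_{t+1}}-\frac{\partial_wF(x_t,bu_t)}{D_{t+1}}\right)=\frac{v_t\,g(y_t)}{\Lambda_{t+1}}+O(T\delta_TM).$$
Here we used (7) for the first summand and Lemma 2 for the second.

If $t_1<T$, then $D_{t_1}$, $\tilde D_{t_1}$ and $\Lambda_{t_1}$ are all at least $1/(CTM)$, and they grow geometrically afterwards. The terms with $t\ge t_1$ thus contribute $O(T\delta_TM)$ to each of $\Sigma$, $\tilde\Sigma$ and $G_v$. Altogether, $\tilde\Sigma-\Sigma=G_v+O(T^2\delta_TM)$. Under (6), we conclude that
$$z'(b)=(1+o(1))\,G_v\qquad\text{uniformly for }b\in[0,1].\tag{8}$$

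*Step 3: Equidistribution in the gain.* Assume (6), and fix an interval $B\subset[0,1]$. Let $n$ be the first integer with $|G_v|\Lambda_n\ge c_1$, where $c_1$ is a small constant. Since $|G_v|\le C\delta_T$, we have $n\ge1$ and $|G_v|\Lambda_n\le Cc_1$. By (6), $T-n\to\infty$.

The logarithm of the derivative of $(f^n)^{-1}:\mathbb R\to\mathbb R$ has a Lipschitz constant independent of $n$, as one sees by summing along the contracting backward orbit. For small $c_1$, (8) therefore implies that $f^n(z(b))$ stays within distance one of $y_n$.

The image of Lebesgue measure on $B$ under $b\mapsto f^n(z(b))$ is supported on an interval. Its density there is $(1+o(1))|G_v|^{-1}((f^n)^{-1})'$. Apart from the factor $1+o(1)$, this density has uniformly bounded supremum and variation. Applying (4) to the remaining $T-n$ steps gives
$$\int_B\mathbf 1_{\tilde I}\big(f^T(z(b))\big)\,db=|B|\,\rho_\alpha(\tilde I)+o(1),\tag{9}$$
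uniformly under (6).

*Step 4: Integration.* By (A3), the law of $(\alpha,b,x_0)$ given $\Omega'$ has a density with respect to $\lambda_A\otimes db\otimes dx$. Approximate it within $\eta/4$ in $L^1$ by a finite sum of products $r_1(\alpha)\mathbf 1_B(b)r_2(x)$, with $r_1$ bounded and supported in $A'$, and $r_2$ Lipschitz.

For each product, substitute $x=\Xi^{bu}(y)$. By (7) and (9), its contribution to the joint probability is
$$|B|\int r_1(\alpha)\rho_\alpha(\tilde I)\int r_2(y)\mathbf 1_I(f^Ty)\,dy\,d\lambda_A+O(\zeta)+o(1).$$
By (4), the inner integral is $\rho_\alpha(I)\int r_2+o(1)$. Taking $\zeta$ small and then $T$ large proves the lemma. ∎

### B. Avoiding Degenerate Differences

**Lemma 4.** *For fixed $c,\kappa,\zeta>0$, there is a Borel partition of $\mathbb R^T$ into $e^{o(T^2)}$ classes with the following property. No two points of one class differ by a $(c,\kappa,\zeta)$-degenerate vector $v$ with $e^{-cT}\le\|v\|_c\le1$.*

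*Proof.* Cover $[e^{-cT},1]$ by $\lceil c/\kappa\rceil$ intervals of the form $[r,re^{\kappa T}]$. It suffices to treat each interval and take the common refinement. Since degeneracy is invariant under scaling, we may take $r=1$.

Let $\mathcal V$ be the set of degenerate $v$ with $1\le\|v\|_c\le e^{\kappa T}$. Every $v\in\mathcal V$ satisfies $\mathsf m\{\chi\le c,\ |G_v|\le1\}\ge\zeta$. Define the *address* of a vector by $[v]=(\lfloor e^{-ct}v_t\rfloor)_{t<T}\in\mathbb Z^T$. We claim that the set $\mathcal D$ of addresses of elements of $\mathcal V$ satisfies
$$|\mathcal D|\le e^{o(T^2)}.\tag{10}$$

The claim implies the lemma. Indeed, if $\tilde u-u\in\mathcal V$, then $[\tilde u]-[u]$ is a nonzero element of $\mathcal D+\{0,1\}^T$. Join two points of $\mathbb Z^T$ when they differ by such an element. This graph has degree at most $2^{T+1}|\mathcal D|$, so a greedy coloring uses $e^{o(T^2)}$ colors. Classify each $u$ by the color of its address.

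To prove (10), we compare orbits that have different pasts and the same future.

*Step 1: Uniform constants.* Let $k=k(\alpha)$ be the least integer in (A2). On some arc, $f^k$ has two local inverses at which the values of $\Gamma_k$ differ by at least some $\gamma>0$. For all large $L$, an inverse branch of $f^{L-k}$ maps $[0,1)$ into this arc. Composing, we obtain inverse branches $\xi_1,\xi_2:[0,1)\to\mathbb T$ of $f^L$ with
$$f^k\circ\xi_1=f^k\circ\xi_2,\qquad|\Gamma_k\circ\xi_1-\Gamma_k\circ\xi_2|\ge\gamma .$$
After discarding a set of $\alpha$ of measure at most $\zeta/4$, we can use the same $L$ and $\gamma$ for all $\alpha$.

Fix $\sigma>0$. For $v\in\mathcal V$, let $E_v$ consist of the pairs $(\alpha,y)$ for which $\alpha$ is retained and
$$\chi\le c,\qquad|G_v|\le1,\qquad\max_{t\le T}|\log\Lambda_t-\chi t|\le\sigma T .$$
By (5), for large $T$ we have $\mathsf m(E_v)\ge\zeta/2$ for every $v\in\mathcal V$.

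*Step 2: Merging orbits are plentiful.* For $s\le T-L$, draw $(\alpha,y)$ from $\mathsf m$, and let $\hat y$ be a conditionally independent copy of $y$ given $(\alpha,y_{s+L})$. The law $\mathsf Q_s$ of this triple does not depend on $v$. Call the triple an *$s$-witness for $v$* if
$$(\alpha,y),(\alpha,\hat y)\in E_v,\qquad y_{s+k}=\hat y_{s+k}\text{ in }\mathbb T,\qquad|\Gamma_k(y_s)-\Gamma_k(\hat y_s)|\ge\gamma .$$

Let $\psi_s(\alpha,x)=\mathsf m(E_v\mid\alpha,\ y_s=x)\in[0,1]$. The variables $\psi_s(\alpha,y_s)$ form a reverse martingale. With norms in $L^2(\mathsf m)$, we therefore have
$$d_s^2:=\|\psi_s-\psi_{s+L}\circ f^L\|^2=\|\psi_s\|^2-\|\psi_{s+L}\|^2,\qquad\sum_sd_s^2\le L .$$

Given $(\alpha,y_{s+L}=z)$, the state $y_s$ equals a specified preimage $x$ with probability $\rho_\alpha(x)/(\rho_\alpha(z)\Lambda_L(x))$. This is at least a constant $a>0$. Hence $\|\psi_s\circ\xi_i-\psi_{s+L}\|\le d_s/\sqrt a$, where both functions are zero for discarded $\alpha$. Since $\|\psi_{s+L}\|\ge\zeta/2$,
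$$\mathsf Q_s(s\text{-witness for }v)\ge a^2\int(\psi_s\circ\xi_1)(\psi_s\circ\xi_2)\,d\mathsf m\ge a^2\Big(\frac{\zeta^2}4-\frac{2d_s}{\sqrt a}\Big).$$
This probability is thus at least $\theta=a^2\zeta^2/8$ for all but $K$ indices $s<T$, where $K$ is independent of $T$ and $v$. Call the remaining indices, including those with $s>T-L$, *exceptional for $v$*.

*Step 3: A witness almost determines one coordinate.* The definition of $G_v$ gives
$$\Lambda_{s+k}(y)G_v(\alpha,y)=\sum_{t<s+k}v_t\Gamma_{s+k-t}(y_t)+\sum_{t\ge s+k}\frac{v_t\,g(y_t)}{\Lambda_{t+1-s-k}(y_{s+k})}.$$
Every term with $t>s$ depends on $y$ only through $y_{s+k}$. For $s<t<s+k$, this follows from the minimality of $k$. Subtracting the identities for the two orbits of an $s$-witness gives
$$\Big|\gamma_sv_s+\sum_{t<s}\gamma_tv_t\Big|\le Ce^{cs+\sigma T}.$$
The coefficients depend only on the triple and on $s$, and they satisfy $|\gamma_s|\ge\gamma$ and $|\gamma_t|\le Ce^{c(s-t)+2\sigma T}$.

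Consequently, if two vectors share an $s$-witness and their addresses agree before position $s$, their address entries at position $s$ differ by at most $CTe^{2\sigma T}$.

*Step 4: Counting.* Fix the exceptional set, for which there are at most $(T+1)^K$ choices, and reveal the address one entry at a time. An exceptional entry has at most $4e^{\kappa T}$ values.

At a nonexceptional position $s$, choose one vector for each possible value of the entry, given the earlier entries. Each chosen vector has a witness set of $\mathsf Q_s$-measure at least $\theta$. By Step 3, each triple witnesses at most $CTe^{2\sigma T}$ of them. There are thus at most $CTe^{2\sigma T}/\theta$ values. Hence
$$|\mathcal D|\le(T+1)^K(4e^{\kappa T})^K\big(CTe^{2\sigma T}/\theta\big)^T=e^{2\sigma T^2+o(T^2)} .$$
Since $\sigma$ is arbitrary, (10) follows. ∎

## IV. Time-Optimal Distributional Control

We now use these estimates to identify the reachable set of a large ensemble and the minimum time to form a pattern.

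### A. The Entropy Cost

**Definition 3** (Entropy cost). For $\pi(d\beta,dx)=\lambda(d\beta)\pi_\beta(dx)$, let
$$\mathcal E(\pi)=\sup_{c>0}\frac1c\int_{\{\chi\le c\}}H(\pi_\beta|\rho_\alpha)\,d\lambda(\beta).$$
Put $\mathcal E(\pi)=\infty$ if the first marginal of $\pi$ is not $\lambda$. Let $\mathcal B_\tau=\{\pi:\mathcal E(\pi)\le\tau^2/2\}$.

For $\varphi\in C(\Omega\times\mathbb T)$, define
$$\Psi_{c,\varphi}(\beta,x)=\mathbf 1_{\{\chi\le c\}}\Big(\varphi(\beta,x)-\log\int e^{\varphi(\beta,\cdot)}d\rho_\alpha\Big).$$
The variational formula $H(\mu|\nu)=\sup_\varphi(\int\varphi\,d\mu-\log\int e^\varphi d\nu)$, with the supremum over continuous functions [21], yields
$$\int_{\{\chi\le c\}}H(\pi_\beta|\rho_\alpha)\,d\lambda=\sup_\varphi\int\Psi_{c,\varphi}\,d\pi.\tag{11}$$
For one inequality, apply the formula at each $\beta$. For the other, apply it to $\pi$ and $\pi^0$ conditioned on $\{\chi\le c\}$, and use Jensen's inequality.

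Suppose that $\pi\notin\mathcal B_\tau$ has first marginal $\lambda$. A violated constraint remains violated when $c$ is increased slightly. By (11), we can thus find $c$ and $\varphi$ with
$$\lambda\{\chi=c\}=0,\qquad\int\Psi_{c,\varphi}\,d\pi>c\tau^2/2.\tag{12}$$
The function $\Psi_{c,\varphi}$ is bounded and continuous $\pi$-almost everywhere, so its integral is weakly continuous at $\pi$. It follows that $\mathcal B_\tau$ is closed, and hence compact. It is also convex and contains $\pi^0$.

### B. The Reachable Set of a Large Ensemble

**Theorem 1.** *Assume (A1)–(A3). Let $\tau,\varepsilon>0$ and $T=\lfloor\tau\sqrt N\rfloor$.*

1. *There are $\delta_0,a>0$ such that, for $\delta\le\delta_0$ and all large $N$, with probability at least $1-e^{-aN}$ every element of $\mathcal R_T$ is within $\varepsilon$ of $\mathcal B_\tau$.*
2. *For every fixed $\delta>0$, with probability tending to one as $N\to\infty$, every element of $\mathcal B_\tau$ is within $\varepsilon$ of $\mathcal R_T$.*

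*Thus $\mathcal R_T\to\mathcal B_\tau$ in probability, in the Hausdorff distance induced by $W$, as $N\to\infty$ and then $\delta\to0$.*

*Proof of part 1.* Fix $\Psi=\Psi_{c,\varphi}$ and $\eta>0$. We first show that, for small $\delta$ and outside an event of exponentially small probability,
$$\sup_u\int\Psi\,d\pi_T^u\le c\tau^2/2+\eta.\tag{13}$$

Let $\sigma>0$. For $r>0$, let $\mathcal N_r$ be a grid of admissible inputs such that every admissible $u$ has a rounding $\tilde u\in\mathcal N_r$ with
$$|\tilde u_t-u_t|\le e^{-r(T-t)-3\sigma T}.$$
We can arrange that $\log|\mathcal N_r|\le(r/2+3\sigma)T^2+O(T)$.

Call a unit *regular for $u$* if $\max_{t\le T}|\log D_t-\chi t|\le\sigma T$. Let $\ell=\log\max\partial_xF$. By Lemma 1, for a deterministic input this maximum exceeds $\sigma T/2$ with probability at most $q$, where $q$ is as small as we wish if $\delta$ is small and $T$ is large.

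The probability that this happens to more than $\sigma N$ units, for some input in $\mathcal N_\ell$, is at most $|\mathcal N_\ell|2^Nq^{\sigma N}$. For small $q$, this is at most $e^{-N}$. By Lemma 2, rounding to $\mathcal N_\ell$ changes every $\log D_t$ by $o(1)$. Outside this event, therefore, *every* input has at most $\sigma N$ irregular units.

Lemma 1 also gives $\mathbb Ee^{\Psi(\beta,x_T)}\le e^\sigma$ for every deterministic input. By independence, Markov's inequality and a union bound, with probability at least $1-e^{-\sigma N}$,
$$\max_{\tilde u\in\mathcal N_c}\int\Psi\,d\pi_T^{\tilde u}\le N^{-1}\log|\mathcal N_c|+2\sigma .$$

Now round an arbitrary input $u$ to $\mathcal N_c$. A unit with $\chi\le c$ that is regular for $u$ has $D_T/D_{t+1}\le e^{c(T-t)+2\sigma T}$. Lemma 2 then applies with $MD_T=e^{-\sigma T}$, so the final state of this unit moves by $o(1)$. Units with $\chi>c$ do not contribute to $\Psi$. Hence
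$$\int\Psi\,d\pi_T^u\le(c/2+3\sigma)\tau^2+2\sigma+2\sigma\|\Psi\|_\infty+o(1),$$
which gives (13) for small $\sigma$.

It follows that each $\pi\notin\mathcal B_\tau$ has a neighborhood that $\mathcal R_T$ meets only with exponentially small probability, provided that $\delta$ is small. If the first marginal of $\pi$ is $\lambda$, use (12) and (13). Otherwise, apply Hoeffding's inequality to a continuous function of $\beta$ that distinguishes the two marginals. Finitely many such neighborhoods cover the compact set $\{\pi:W(\pi,\mathcal B_\tau)\ge\varepsilon\}$. ∎

*Proof of part 2.* By convexity, $\mathcal E((1-s)\pi+s\pi^0)\le(1-s)\mathcal E(\pi)$ for $0\le s\le1$. Since $\mathcal B_\tau$ is compact, it suffices to approximate one fixed $\pi$ with $\mathcal E(\pi)<\tau^2/2$. Put $\eta=\varepsilon^2/12$, and choose $\kappa>0$ with
$$10\kappa\tau^2<\big(\tau^2/2-\mathcal E(\pi)\big)\min\chi.\tag{14}$$

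*Step 1: Discretization.* Partition $\mathbb T$ into arcs $I_l$ of positive length at most $\varepsilon$. Partition $\Omega$, up to a null set, into cells $\Omega_1,\dots,\Omega_J$ of diameter at most $\varepsilon$ and measure $\lambda_j>0$. Put
$$p_{jl}=\pi(\Omega_j\times I_l)/\lambda_j,\qquad q_{jl}=\pi^0(\Omega_j\times I_l)/\lambda_j,\qquad c_j=\sup_{\Omega_j}\chi .$$
Take the cells small enough that $\chi\ge c_j-\kappa$ and $\rho_\alpha(I_l)\le e^\eta q_{jl}$ on $\Omega_j$. Number them so that $c_1\le\dots\le c_J$.

Let $H_j=\lambda_j\sum_lp_{jl}\log(p_{jl}/q_{jl})$. Coarsening decreases relative entropy, and the first $j$ cells lie in $\{\chi\le c_j\}$. Therefore
$$H_1+\dots+H_j\le c_j\,\mathcal E(\pi).\tag{15}$$

*Step 2: A set of candidate inputs.* The cube $Q=[0,e^{-6\kappa T}]^T$ consists of admissible inputs when $T$ is large. By Lemma 1, applied to continuous upper and lower approximations of $\mathbf 1_{I_l}$,
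$$e^{-\eta}q_{jl}\le\mathbb P(x_T\in I_l\mid\Omega_j)\le e^\eta q_{jl}\qquad\text{for all }u\in Q.\tag{16}$$
Define the decreasing sequence of boxes
$$V_j=\{v:|v_t|<e^{-c_j(T-t)+4\kappa T}\text{ for all }t\},\qquad V_0=\mathbb R^T,\quad V_{J+1}=\emptyset .$$

Apply Lemma 4 for each $c_j$, with $\zeta$ as small as Lemma 3 requires, and take the common refinement of the partitions. Some class meets $Q$ in a set $\mathcal A$ of volume at least $e^{-6\kappa T^2-o(T^2)}$. By Lemma 3, if $u,\tilde u\in\mathcal A$ and $\tilde u-u\notin V_j$, then
$$\mathbb P(x_T\in I_l,\ \tilde x_T\in I_{l'}\mid\Omega_j)\le e^{3\eta}q_{jl}q_{jl'}.\tag{17}$$
Moreover, $\operatorname{vol}V_j\le2^Te^{-c_jT^2/2+4\kappa T^2}$. By (14) and (15), for large $N$,
$$\operatorname{vol}V_j\le e^{-N(H_1+\dots+H_j)}\operatorname{vol}\mathcal A,\qquad1\le j\le J.\tag{18}$$

*Step 3: The second moment.* Condition on the cell to which each unit belongs. The units remain independent, and we may assume that the cell counts satisfy $n_j/N\to\lambda_j$. Choose nonnegative integers $n_{jl}=n_jp_{jl}+O(1)$ with $\sum_ln_{jl}=n_j$. Say that $u$ *succeeds* if, for all $j$ and $l$, exactly $n_{jl}$ units of cell $j$ end in $I_l$. By Stirling's formula,
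$$P_j:=n_j!\prod_l\frac{q_{jl}^{n_{jl}}}{n_{jl}!}=e^{-NH_j+o(N)} .$$

Put $P=\prod_jP_j$, and let $Z$ be the volume of the successful inputs in $\mathcal A$. By (16),
$$\mathbb EZ\ge e^{-\eta N}P\operatorname{vol}\mathcal A .$$
Let $u,\tilde u\in\mathcal A$ with $\tilde u-u\in V_j\setminus V_{j+1}$. Using (16) on the first $j$ cells and (17) on the others, we get
$$\mathbb P(u\text{ and }\tilde u\text{ succeed})\le e^{3\eta N}\prod_{i\le j}P_i\prod_{i>j}P_i^2=P^2e^{3\eta N+N(H_1+\dots+H_j)+o(N)} .$$
Integrating and applying (18) gives $\mathbb EZ^2\le e^{3\eta N+o(N)}P^2(\operatorname{vol}\mathcal A)^2$. For large $N$, therefore,
$$\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-6\eta N}.$$

*Step 4: Concentration.* For any product probability measure on $N$ coordinates and any measurable set $S$ of positive probability, the Hamming distance to $S$ satisfies
$$\mathbb P(\operatorname{dist}(\cdot,S)\ge\varepsilon N)\le e^{-\varepsilon^2N}/\mathbb P(S);$$
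see [22, Sec. 2.1]. For $S=\{Z>0\}$, the right side is at most $e^{-\varepsilon^2N/2}$.

With probability tending to one, the actual sample thus differs in fewer than $\varepsilon N$ units from a sample that has a successful input. Apply that input to the actual sample. The units are uncoupled, so all unchanged units have the same final states in both samples. Hence $W(\pi_T^u,\pi)\le C\varepsilon+o(1)$, where $C$ depends only on the diameter of $\Omega\times\mathbb T$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### C. Minimum Time and Entropic Optimal Transport

For an output pattern $\mu$, let
$$\mathcal C(\mu)=\inf\{\mathcal E(\pi):h_\#\pi=\mu\}\in[0,\infty].$$

**Corollary 1.** *Assume (A1)–(A3), and suppose that $(\beta,x_0)$ has the steady law $\pi^0$. As $N\to\infty$,*
$$\mathbb P\big(T^*(\mu,\varepsilon)\le\tau\sqrt N\big)\longrightarrow\begin{cases}1&\text{if }\tau>\sqrt{2\mathcal C(\mu)},\text{ for all }\varepsilon,\delta>0,\\[2pt]0&\text{if }0<\tau<\sqrt{2\mathcal C(\mu)},\text{ for all small }\varepsilon,\delta>0.\end{cases}$$

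*Proof.* The map $h_\#$ is uniformly continuous. In the first case, $\mu\in h_\#\mathcal B_\tau$, and part 2 of Theorem 1 applies.

In the second case, $\mu$ has positive distance from the compact set $h_\#\mathcal B_\tau$. By part 1, success at time $T=\lfloor\tau\sqrt N\rfloor$ has probability at most $e^{-aN}$. A shorter input can be preceded by zeros, which preserve the law of the sample. The same bound therefore holds at each earlier time, and a union bound completes the proof. ∎

Suppose that $\chi$ is constant and $h(\beta,x)=x$. Then $\chi\,\mathcal C(\mu)$ is the minimum of $H(\pi|\pi^0)$ over couplings $\pi$ of $\lambda$ and $\mu$. Equivalently,
$$\chi\,\mathcal C(\mu)=H(\mu|\mathrm{Leb})+\min_\pi\Big\{\int-\log\rho_\alpha(x)\,d\pi+H(\pi|\lambda\otimes\mu)\Big\}.\tag{19}$$
This is an entropic OT problem [13]. The transport that determines the optimal time runs from the parameter distribution to the target pattern, with cost $-\log\rho_\alpha(x)$. If all units have the same map $f$, then (19) reduces to $H(\mu|\rho)$.

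**Remark 2** (Aggregated measurements). Suppose that $F_\alpha=f_\alpha+wg_\alpha$ with $g_\alpha\ne0$ almost everywhere. Let the controller know the parameters $\beta_i$ but observe only the unordered sets of states $Y_0$ and $Y_1$, before and after a fixed input $u_0\ne0$.

For $j\ne i$, the point $F_{\alpha_i}(x_{0,j},b_iu_0)$ almost surely misses $Y_1$. It differs from $x_{1,j}$ because $b_i$ has a density, and from the other states because $x_{0,j}$ has one. The two snapshots therefore identify every labeled state. Since (A3) still holds at time one, part 2 of Theorem 1 remains valid for this controller.

### D. Examples

In the following examples, $h(\beta,x)=x$, the initial states are uniform and independent of $\beta$, and the gains have a density. Asymptotic times are understood in the sense of Corollary 1.

**Example 1** (The benefit of ignoring labels). Let $x_{t+1}=2x_t+bu_t\sin2\pi x_t$. Assumption (A2) holds with $k=1$, $\rho$ is uniform, and $\chi=\log2$. Distributing the population uniformly over $n$ disjoint arcs of length $s$ takes time
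$$\sqrt{2N\log_2\frac1{ns}}.$$
If the arc of each unit is prescribed as a function of $\beta$, the threshold in Theorem 1 becomes $\sqrt{2N\log_2(1/s)}$. Passing from labeled control to pattern control saves exactly $\log_2n$ bits per unit.

**Example 2** (Different Lyapunov exponents). Let half of the units be as in Example 1. For the other half, replace the multiplier $2$ by an integer $m>2$. Let $\mu$ be uniform on a half circle. Each conditional distribution then has relative entropy at least $\log2$, with equality when it equals $\mu$. Hence
$$\mathcal C(\mu)=\max\Big\{\frac12,\ \frac1{\log_2m}\Big\}.$$
For $m\ge4$, the time is $\sqrt N$, the same as for the slower half alone.

**Example 3** (The excluded affine case). Let $x_{t+1}=2x_t+bu_t$, so that (A2) fails. Then $x_T=2^Tx_0+bw$ for a single number $w$ with $|w|\le2^T\delta$. At fixed accuracy, only $O(2^T)$ inputs are distinguishable, and each deterministic input leaves every unit uniformly distributed. The union bound in Proposition 1 shows that any nonuniform pattern, with small enough tolerance, requires time at least proportional to $N$.

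## V. Conclusion

For ensembles of expanding circle maps satisfying (A1)–(A3), we have determined the limiting reachable set under weak broadcast inputs, and the minimum time to form a pattern from steady state. A pattern costs its relative entropy, and an input of length $T$ supplies $\chi T^2/2$ nats to the units whose exponents are at most $\chi$.

The theorem proves that suitable inputs exist, but gives no efficient algorithm for finding them. It uses noise-free dynamics and exponentially precise inputs, and it allows a small fraction of the units to miss their assigned regions. For higher-dimensional systems and for inputs that are not weak, we have proved only the general lower bound of Proposition 1 and do not claim that it is sharp.

## Appendices

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For the first quantity, dominated convergence allows us to fix $\beta$. Approximating the conditional density of $x_0$ in $L^1$, we may assume that its logarithm is Lipschitz.

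Summing over inverse branches shows that one controlled step changes a log-Lipschitz constant $a$ to at most $(a+C)/\Lambda_*$. For large $t$, the density of $x_t$ therefore has Lipschitz norm at most $C$, whatever the input. For fixed $L$, we also have $|x_{t+L}-f^L(x_t)|\le C_L\delta$. By (4), the upper limit of the first quantity is at most $C\vartheta^L\|\varphi\|_\infty$. Let $L\to\infty$.

For the second quantity, put $\varphi_L=|L^{-1}\log(f^L)'-\chi|$. Dividing time into blocks of length $L$ gives
$$\frac1T\max_{t\le T}|\log D_t-\chi t|\le\frac{CL}T+C_L\delta+\frac LT\sum_{0\le j<\lfloor T/L\rfloor}\varphi_L(\alpha,x_{jL}).$$
By the first part, the upper limit of the expectation is at most $\int\varphi_L\,d\mathsf m$. This tends to zero as $L\to\infty$, by the ergodic theorem and dominated convergence. ∎

*Proof of Lemma 2.* Let $\Delta_s=|\tilde x_s-x_s|$ and $e_s=\Delta_s/D_s$. Taylor's formula gives
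$$e_{s+1}\le(1+C_1\Delta_s)e_s+C_1M,\qquad e_0=0 .$$
Suppose that $e_r\le2C_1TM$ for all $r\le s$, where $s<t$. Since $D_r$ grows geometrically,
$$\sum_{r\le s}\Delta_r\le CTMD_t\le Cc_0 .$$
For small $c_0$, the product of the factors $1+C_1\Delta_r$ is then at most two, so $e_{s+1}\le2C_1TM$. By induction, $\Delta_t\le2C_1TMD_t$. Finally,
$$|\log(\tilde D_t/D_t)|\le C\sum_{s<t}(\Delta_s+|v_s|)\le CTMD_t .\qquad∎$$

### B. The Nondegeneracy Condition

Suppose that $\Gamma_k$ is a function of $f^k$ for every $k$. Then $g=\phi\circ f$ for a continuous $\phi$, and $(f^k)'\phi$ is constant on each fiber of $f^k$. If $\phi(x)=0$ at some point, then $\phi$ vanishes on the dense set $\bigcup_kf^{-k}(f^kx)$, so $g\equiv0$.

Otherwise, use the normalized coordinate $\int dx/|\phi|$, in which the vector field $\phi$, and hence $g$, is constant. Now $(f^k)'$ is constant on fibers, so the lifted map $x\mapsto(f^k)^{-1}(f^k(x)+1)$ has derivative one. If $m$ is the degree of $f$, the $m^k$-th iterate of this map is translation by one. The map is therefore translation by $m^{-k}$.

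Comparing $k$ and $k+1$ gives $f(x+m^{-k-1})=f(x)+m^{-k}$ for all $k$. Thus $f'\equiv m$, which proves Remark 1.
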